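# A Treewidth Dichotomy for the Propagation Depth of Local Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkholz showed that $k$-consistency may need $\Omega(n^{k-1}d^{k-1})$ nested propagation steps on binary constraint networks with $n$ variables and domain size $d$. For $k\ge3$ his networks have dense constraint graphs that are built for the purpose. We ask which constraint graphs allow slow propagation, and we determine the worst-case dependence on $d$ for every graph and every fixed $k\ge 2$. If the treewidth is less than $k$, then $n$ nested steps refute every unsatisfiable network, whatever the domain. On every other fixed graph the worst case is $\Theta(d^{k-1})$.

For $k\geq 3$ we prove two further results. The full bound $\Omega(n^{k-1}d^{k-1})$ is attained on graphs of treewidth exactly $k$ and bounded degree, which are planar for $k=3$. Moreover, the $k$-consistency test on a fixed constraint graph is in $\mathrm{AC}^0$ if the treewidth is less than $k$, and PTIME-complete otherwise.

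## 1 Introduction

A binary constraint network consists of $n$ variables, a domain of $d$ values, and constraints on single variables and on pairs of variables. The constrained pairs form the *constraint graph*. The $k$-consistency test [7] tries to refute a network by marking partial assignments as inconsistent. It first marks those that violate a constraint. It then repeatedly marks any assignment to fewer than $k$ variables that has no unmarked extension to some further variable, together with all extensions of that assignment. The test refutes the network if it marks the empty assignment.

Many of these steps can be carried out simultaneously, but a step has to wait for the steps it depends on. The *propagation depth* is the length of the longest chain of dependent steps in the best possible refutation. It bounds from below the running time of every propagation algorithm, sequential or parallel. Berkholz [3] proved that the worst case is $\Theta(n^{k-1}d^{k-1})$, and suggested studying the depth on restricted classes of instances.

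The usual way to restrict a network is to restrict its constraint graph. The *power* of $k$-consistency under such restrictions is well understood: the test refutes all unsatisfiable networks on a graph exactly if the graph has treewidth less than $k$ [1,6,8]. We ask about its *speed*. Given a graph $G$, how deep can propagation be on a network with constraint graph $G$?

One might expect the answer to depend gradually on $G$. A chain of length $d^{k-1}$ has to run through a constant fraction of all assignments to $k-1$ variables, so it needs $k-1$ variables that act together as a counter. In [3] they are coordinated by large, densely connected gadgets. A sparse graph whose treewidth barely reaches $k$ seems to leave no room for this.

We show that there is always room. Every graph of treewidth at least $k$ carries networks of depth $\Omega(d^{k-1})$ (Theorem 1). Thus, on a fixed graph, the worst-case depth is either bounded or has the largest possible order, and no intermediate growth rate occurs. For instance, path consistency ($k=3$) may need $\Omega(d^2)$ nested steps on four variables. For $k\geq3$ the dependence on $n$ jumps at the same point: the worst case is at most $n$ for treewidth $k-1$ and $\Theta(n^{k-1}d^{k-1})$ for treewidth $k$ (Theorem 2). Also for $k\ge 3$, the threshold separates $\mathrm{AC}^0$ from PTIME-completeness (Theorem 3). So the obstacle to parallelization is not specific to propagation algorithms.

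## 2 Preliminaries

A *network on* a graph $G$ has the vertices of $G$ as variables. It has a unary constraint for each vertex and a binary constraint for each edge. A constraint may be trivial, that is, allow everything. In our constructions we describe a separate set of values for each variable. If all these sets have size at most $d$, then renaming values and adding unary constraints gives a network with domain size $d$. We write $\operatorname{tw}(G)$ for the treewidth of $G$, and $[r]$ for $\{1,\dots,r\}$.

### 2.1 CSP-refutations

We use the proof system of [3]. Its lines are partial assignments, and its axioms are the assignments that violate a constraint. A line $p$ may be derived if there is a variable $v$ such that, for every value $a$, some line $p_a\cup\{v\mapsto a\}$ with $p_a\subseteq p$ is already present. A *refutation* derives $\emptyset$. Its *width* is the largest size of a derived line, and its *depth* is the length of a longest path in its dependency graph.

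The $k$-consistency test refutes a network $N$ exactly if $N$ has a refutation of width at most $k-1$. In this case $\operatorname{depth}^k(N)$ is the least depth of such a refutation. We study
$$\operatorname{depth}^k(G,d):=\max_N\ \operatorname{depth}^k(N),$$
where $N$ ranges over the networks on $G$ with domain size $d$ that are refuted by $k$-consistency. An empty unary constraint shows that this number is at least $1$. No line has to be derived twice, so it is at most $(nd+1)^{k-1}$ if $G$ has $n$ vertices.

### 2.2 Results and Related Work

Our main result is the lower bound in the following dichotomy.

**Theorem 1.** *For every $k\ge2$ there is an $\varepsilon>0$ such that the following holds for every graph $G$ with $n\geq 1$ vertices and every $d\geq1$.*

1. *If $\operatorname{tw}(G)<k$, then $\operatorname{depth}^k(G,d)\le n$.*
2. *If $\operatorname{tw}(G)\ge k$, then $\varepsilon\, d^{k-1}\le \operatorname{depth}^k(G,d)\le (nd+1)^{k-1}$.*

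The second theorem strengthens the main theorem of [3].

**Theorem 2.** *For every $k\ge3$ there are $\varepsilon>0$, $n_0$ and $d_0$ with the following property. For every $n\ge n_0$ there is an $n$-vertex graph $G$ of treewidth $k$ and maximum degree at most $2k-1$, planar if $k=3$, such that*
$$\operatorname{depth}^k(G,d)\ge\varepsilon\, n^{k-1}d^{k-1}\qquad\text{for all } d\ge d_0 .$$

By Theorem 1(1), the treewidth cannot be lowered, and $(k+1)$-consistency refutes the same networks in depth $n$.

For a fixed graph $G$, let $k$-Cons$(G)$ be the following problem. The input is a network on $G$, with the domain and all constraints listed explicitly. The question is whether it passes the $k$-consistency test.

**Theorem 3.** *Let $k\ge3$ and let $G$ be a graph. If $\operatorname{tw}(G)<k$, then $k$-Cons$(G)$ is in $\mathrm{AC}^0$. Otherwise it is PTIME-complete under LOGSPACE reductions.*

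Solvability of networks on a fixed graph is always in $\mathrm{AC}^0$. So from treewidth $k$ on, the relaxation is strictly harder than the problem it relaxes.

Part 1 of Theorem 1 is the standard argument behind [6,8]. The case $k=2$ is essentially contained in the work of Berkholz and Verbitsky [4], who bound the depth on trees and analyse the slow Domino instances on cycles. For $k=3$, Ladkin and Maddux [16] proved an $\Omega(n^2)$ bound for a fixed domain. The graphs that Berkholz [3] uses for $k\ge3$ contain complete bipartite graphs with $\Omega(n)$ vertices on each side, so they have linear treewidth and degree. Fixing $n$ in his construction gives the bound $\Omega(d^{k-1})$ for those particular graphs.

The closest work on arbitrary graphs is by Atserias, Bulatov and Dalmau [1]. On any graph of treewidth at least $k$ they construct an unsatisfiable instance that passes the test. We take from them the use of parity constraints in the style of Tseitin [19], with one violated constraint that evades the pebbles by means of the theorem of Seymour and Thomas [18]. Their instances are never refuted, whereas ours must be refuted, and as late as possible.

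PTIME-completeness of the test is due to Kasif [12] for $k=2$ and to Kolaitis and Panttaja [14] for every fixed $k\geq 2$. Barceló and Romero [2] proved it for a fixed constraint language. In these reductions the number of variables grows with the input, while in Theorem 3 it can be $k+1$.

Parity constraints also underlie the lower bounds on the iteration number of the Weisfeiler–Leman algorithm [11]. The recent tight bound of Curticapean, Liu, Neuen and Seppelt [5] runs a counter whose digits are spread over the pebbles, as does [3]. These constructions choose their own underlying graph.

### 2.3 The Existential Pebble Game

The *existential $k$-pebble game* on a network starts from the empty assignment. In each round Spoiler removes pebbles so that at most $k-1$ remain, and puts a pebble on an unpebbled variable. Duplicator then assigns a value to that variable. The *position* is the current assignment to the pebbled variables. Spoiler wins when it violates a constraint. The game characterizes $k$-consistency [15], and it also measures depth.

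**Lemma 4** (Berkholz [3])**.** *A network has a refutation of width at most $k-1$ and depth at most $r$ if and only if Spoiler can win the existential $k$-pebble game within $r$ rounds.*

With one spare pebble Spoiler can *walk* a pebble along a path: he pebbles the next vertex and then frees the previous one. Three pebbles allow him to do this while a second variable stays pebbled. The next two lemmas are routine, and we prove them in the appendix. The second uses the familiar embedding of a network along a minor (see, e.g., [10]).

**Lemma 5.** *If $G$ has $n$ vertices and $\operatorname{tw}(G)<k$, then Spoiler wins the $k$-pebble game on every unsatisfiable network on $G$ within $n$ rounds.*

**Lemma 6.** *If $k\ge3$ and $H$ is a minor of $G$, then $\operatorname{depth}^k(H,d)\le\operatorname{depth}^k(G,d)$.*

## 3 The Construction

### 3.1 Overview of the Construction

Throughout this section $k\ge3$, $\kappa:=k-1$, and $G$ is a graph with $\operatorname{tw}(G)\ge k$. The case $k=2$ is treated in the proof of Theorem 1.

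We select $k+1$ *terminals* $x_1,\dots,x_\kappa,z_0,z_1$ in $G$ and impose contradictory parity constraints on them. Duplicator maintains a total assignment that violates only the constraint at one terminal, called the *hole*. She keeps the hole away from the pebbles by flipping bits along paths between terminals. On their own, these constraints would let her play forever.

We therefore add a counter. Each $x_i$ stores one digit. A connected region $R$ containing $z_0$ and $z_1$ stores a *mode*, which permits one particular digit to alternate between two consecutive values. There are no bits on paths between $z_0$ and $z_1$. The parity of the mode takes their place, so moving the hole directly between these two terminals requires a new mode. Spoiler drives the hole around triangles $z_1x_cz_0$. Each lap changes one digit and then forces the next mode, until the counter runs out.

The difficulty is that a single pebble in $R$ freezes the mode. We choose $R$ minimal in a suitable sense. Then, whenever Duplicator needs a new mode, $R$ contains no pebble. In all other situations she can move the hole through some $x_i$. She never has to prevent Spoiler from deviating, because no round moves her counter by more than one step.

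### 3.2 The Gadgets

**The terminals.** A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. A *cover* is a vertex set that meets all members, and the *order* is the least size of a cover. Seymour and Thomas [18] proved that $\operatorname{tw}(G)\ge k$ if and only if $G$ has a bramble of order at least $k+1$. Deleting a member lowers the order by at most one, so we can fix a bramble of order exactly $k+1$.

If $|U|\le k$, then some members avoid $U$, and they all lie in one component of $G-U$. Let $\beta(U)$ be the vertex set of this component. For $U\subseteq U'$ with $|U'|\le k$ we have $\beta(U')\subseteq\beta(U)$.

**Lemma 7.** *There is a set $C=S\cup\{z_0,z_1\}$ of $k+1$ vertices, with $S=\{x_1,\dots,x_\kappa\}$, such that the following holds for $R:=\beta(S)$.*

1. *If $|U|\le k$, then $|C\cap\beta(U)|\geq k+1-|U|$.*
2. *$R$ contains $z_0$ and $z_1$, and every $x_i$ has a neighbour in $R$.*
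3. *If $|U|\le k-1$ and $\beta(U)\cap S=\emptyset$, then $\beta(U)=R$.*

*Proof.* Among all covers $C$ of size $k+1$ and all subsets $S\subset C$ of size $k-1$, choose a pair that minimizes $|\beta(S)|$.

For $|U|\le k$, every member of the bramble meets $U$ or lies in $\beta(U)$. Hence $U\cup(C\cap\beta(U))$ is a cover. This proves (1).

By (1), $\beta(S)$ contains $z_0$ and $z_1$, and $\beta(S\setminus\{x_i\})$ contains $z_0$, $z_1$ and $x_i$. Take a path from $z_0$ to $x_i$ that avoids $S\setminus\{x_i\}$. Its last vertex before $x_i$ lies in $R$. This proves (2).

Let $U$ be as in (3). Then $C\cap\beta(U)\subseteq\{z_0,z_1\}$. By (1), equality holds and $|U|=k-1$. So $U\cup\{z_0,z_1\}$ is a cover of size $k+1$, and $U$ was a candidate for $S$. The set $\beta(U)$ is connected, avoids $S$ and contains $z_0$. Therefore $\beta(U)\subseteq R$, and minimality gives $\beta(U)=R$. ∎

**The network.** A *wire* is a path in $G$ between two distinct terminals, at least one of which lies in $S$. A wire may pass through other terminals. Let $\omega$ be the number of wires. It depends only on $G$ and the choice of terminals.

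Our network depends on a *program*, which consists of the following data:

- a finite set $Q$ of *digits*;
- a finite set $M$ of *modes*, each with a *colour* in $\{0,1\}$;
- for each mode $\mu$, each $i\in[\kappa]$ and all $u_0,u_1\in\{0,1\}$, a nonempty set $\mu_i(u_0,u_1)\subseteq Q$ of digits *admitted at* $x_i$.

A value of a variable $v$ consists of one bit for every wire that contains $v$, a mode if $v\in R$, and a digit if $v\in S$.

For distinct terminals $v,w$, not both in $\{z_0,z_1\}$, let $f(vw)$ be the sum modulo 2 of the bits of the wires with ends $v$ and $w$. Let $f(z_0z_1)$ be the colour of the mode. The value of a terminal $v$ determines $f(vw)$ for all other terminals $w$. The constraints are as follows.

- **(N1)** Adjacent variables agree on the bit of every wire that contains both. If both lie in $R$, they agree on the mode.
- **(N2)** If $x_i$ is adjacent to a variable in $R$ with mode $\mu$, then the digit of $x_i$ lies in $\mu_i(f(x_iz_0),f(x_iz_1))$. Here $f$ is read from the value of $x_i$.
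- **(N3)** For every terminal $v$, the sum $\sum_{w\in C\setminus\{v\}}f(vw)$ is odd if $v=z_1$ and even otherwise.

Since $S\cap R=\emptyset$, every variable has at most $2^\omega\max(|Q|,|M|)$ values.

A *configuration* consists of a terminal $h$ (the hole), a bit for each wire, a mode $\mu$, and digits $q=(q_1,\dots,q_\kappa)$. We require two things. First, $\mu$ *admits* $q$, meaning that $q_i\in\mu_i(f(x_iz_0),f(x_iz_1))$ for all $i$. Second, (N3) holds at all terminals other than $h$.

The sums in (N3) count every pair twice, so their total is even. Hence (N3) fails at $h$. A configuration thus defines a total assignment that violates exactly one constraint, the unary constraint at its hole.

**Spoiler's moves.** A position is *coherent with hole $h$* if its domain is $C\setminus\{h\}$ and it is the restriction of a configuration with hole $h$. Such a position determines the mode, all $f(vw)$, and the digits on $S\setminus\{h\}$.

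**Lemma 8.**

1. *Spoiler wins from every position with domain $C\setminus\{h\}$ that is not coherent.*
2. *Suppose that the position is coherent with hole $h$, and that Spoiler moves the pebble from a terminal $h'$ to $h$. If the new position is coherent, then $f(hh')$ has changed and no other $f(vw)$ has. The digits on $S\setminus\{h,h'\}$ are unchanged. The mode is unchanged unless $\{h,h'\}=\{z_0,z_1\}$.*

*Proof.* (1) Suppose that two pebbled variables on a common wire disagree on its bit. Spoiler keeps one of them and walks the other pebble towards it along the wire. Duplicator must violate (N1). In the same way he wins by a walk inside $R$ if $z_0$ and $z_1$ are pebbled with different modes. If the mode of a pebbled $z_b$ does not admit the digit of a pebbled $x_i$, he keeps $x_i$ and walks from $z_b$ inside $R$ to a neighbour of $x_i$. Duplicator must violate (N1) or (N2).

Assume that none of this happens and that (N3) holds on $C\setminus\{h\}$. Every wire has a pebbled end, and at least one of $z_0,z_1$ is pebbled. So the position defines all bits and a mode. If $h\in S$, give $h$ any admitted digit. The result is a configuration, so the position is coherent.

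(2) The pebbles on $C\setminus\{h,h'\}$ have not moved. They determine all the data that are claimed to be unchanged. Constraint (N3) failed at $h$ before the move and holds afterwards. Hence $f(hh')$ has changed. ∎

By (1), when describing strategies for Spoiler we may assume that all positions on $k$ terminals are coherent. By (2), he can then *steer* the hole along any sequence of terminals in which consecutive entries differ.

**Duplicator's moves.** Duplicator can modify a configuration with hole $h$ in two ways.

- In a *wire move* she flips the bit of a wire from $h$ to a terminal $h'$. If the digit at an end of the wire is no longer admitted, she replaces it by an admitted one. The new hole is $h'$.
- A *mode move* requires $h=z_b$ for some $b$. She replaces the mode by a mode of the other colour that admits $q$. The new hole is $z_{1-b}$.

Both moves change the parity in (N3) at exactly the old and the new hole, so both produce configurations. A wire move changes values only on the wire. A mode move changes values only in $R$.

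A configuration is *good* for a position with domain $T$ if it extends the position and its hole lies in $\beta(T)$. In this case the hole is not pebbled, so the position violates no constraint. By Lemma 7(1), every configuration is good for the empty position.

**Lemma 9.** *Suppose that Duplicator has a good configuration, and let $\mu'$ be a mode of the other colour that admits its digits. Then she can answer Spoiler's next move and obtain a good configuration by one of the following:*

- *at most one wire move;*
- *two wire moves that take the hole from some $z_b$ via some $x_i$ to $z_{1-b}$;*
- *the mode move to $\mu'$.*

*Proof.* Let $T$ be the pebbled set and $h\in\beta(T)$ the hole. Spoiler keeps a set $U\subseteq T$ with $|U|\le k-1$ and pebbles a variable $y$. By Lemma 7(1) there is a terminal $h'\in\beta(U\cup\{y\})$. Both $h$ and $h'$ lie in the connected set $\beta(U)$.

If $h=h'$, Duplicator changes nothing. If they differ and one of them is in $S$, she makes a wire move along a path from $h$ to $h'$ inside $\beta(U)$.

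It remains to consider $\{h,h'\}=\{z_0,z_1\}$. If $\beta(U)$ contains some $x_i$, she makes two wire moves inside $\beta(U)$, from $h$ to $x_i$ and from $x_i$ to $h'$. Otherwise $\beta(U)=R$ by Lemma 7(3), and she makes the mode move.

In every case she changes values only in $\beta(U)$, so the values on $U$ are preserved. She answers with the value of $y$ in the new configuration, whose hole is $h'$. ∎

**The counter.** We use the reflected Gray code (see [13]), written in terms of two involutions. Let $m\ge3$ be odd and $Q=\{0,\dots,m-1\}$. Put $e_0:=m-1$ and $e_1:=0$. For $b\in\{0,1\}$, the pairs $\{a,a+1\}\subseteq Q$ with $a\equiv b\pmod 2$ form a perfect matching of $Q\setminus\{e_b\}$.

For $q\in Q^\kappa$ with $q\ne(e_b,\dots,e_b)$, define $\iota_b(q)$ as follows: take the first digit of $q$ that differs from $e_b$, and replace it by its partner in this matching. Let $\bot:=(0,\dots,0)$ and $\top:=(m-1,\dots,m-1)$. We set $\iota_1(\bot):=\bot$ and leave $\iota_0(\top)$ undefined.

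**Lemma 10.** *The pairs $\{q,\iota_b(q)\}$ with $q\neq\iota_b(q)$ form a path from $\bot$ to $\top$ through all of $Q^\kappa$. Along the path $b$ alternates, starting with $0$ and ending with $1$.*

*Proof.* We use induction on the number of digits. The claim is clear for one digit. For more digits, the pairs that leave the last digit unchanged form $m$ copies of the previous path, one for each value $a$ of the last digit. The remaining pairs join copy $a$ to copy $a+1$. They do so at the $\top$-ends if $a$ is even, and at the $\bot$-ends if $a$ is odd. As $m$ is odd, the result is a path from $\bot$ to $\top$. Each $\iota_b$ is an involution, so $b$ alternates. Only $\iota_0$ moves $\bot$, and only $\iota_1$ moves $\top$. ∎

The *counter program* has a mode $(c,a,s)$ for all $c\in[\kappa]$, $0\le a\le m-2$ and $s\in\{0,1\}$. The colour of this mode is $b:=a\bmod 2$, and its *active index* is $c$. It admits
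$$
(c,a,s)_i(u_0,u_1):=\begin{cases}\{e_b\}&\text{if } i<c,\\ \{a+((u_0+s)\bmod 2)\}&\text{if } i=c,\\ Q&\text{if } i>c.\end{cases}
$$
There is one further mode $*$. It has colour $1$ and active index $1$, and it admits only the digit $0$ at every $x_i$.

The definitions give the following two properties, for any choice of wire bits.

- **(P1)** Exactly one mode of colour $b$ admits $q$, except for $(q,b)=(\top,0)$, where there is none. If $q\ne(e_b,\dots,e_b)$, its active index is the first $c$ with $q_c\ne e_b$. If $(q,b)=(\bot,1)$, it is the mode $*$.
- **(P2)** Let a mode of colour $b$ and active index $c$ admit $q$. If $f(x_cz_0)$ is flipped, the only digit admitted at $x_c$ is the $c$-th digit of $\iota_b(q)$. The other digits of $\iota_b(q)$ are those of $q$. No other $f(x_iz_j)$ affects which digits the mode admits.

We call the network of this program the *counter network*.

### 3.3 Proof of Theorem 1

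**Lemma 11.** *Spoiler wins the $k$-pebble game on the counter network, but Duplicator can survive $m^\kappa-1$ rounds.*

*Proof.* Spoiler first pebbles $C\setminus\{z_1\}$. Suppose that the position is coherent, with digits $q$ and a mode of colour $b$ and active index $c$. He steers the hole along
$$z_1,\ x_c,\ z_0,\ z_1 .$$
By Lemma 8, the first two moves keep the mode and flip $f(x_cz_0)$. By (P2) the digits are now $\iota_b(q)$. The third move keeps the digits and flips $f(z_0z_1)$, which is the colour. So one lap replaces $(q,b)$ by $(\iota_b(q),1-b)$.

Spoiler repeats this. By Lemma 10 the digits travel along the path and change direction only at $\bot$. They therefore arrive at $\top$ by an application of $\iota_1$, and the next colour must be $0$. By (P1) no coherent position has these data, so Spoiler wins.

Duplicator starts with all bits $0$, the mode $(1,0,0)$, the digits $\bot$ and the hole $z_1$. This is a configuration. As long as $q\ne\top$ at the start of a round, (P1) provides the mode required in Lemma 9, and she survives the round.

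A mode move leaves $q$ unchanged. By (P2), a wire move changes $q$ only if the wire has $z_0$ as an end, and then it moves $q$ by at most one edge of the path. Lemma 9 uses at most one such wire per round. So at the start of round $r$, the distance of $q$ from $\bot$ is at most $r-1$. Since $\top$ has distance $m^\kappa-1$, she survives all rounds $r\le m^\kappa-1$. ∎

*Proof of Theorem 1.* Part 1 follows from Lemmas 4 and 5. The upper bound in part 2 was noted in Section 2.1.

For $k=2$ we use the Domino idea [4]. The graph contains a cycle $v_1\cdots v_r$. Over the domain $[d]$, impose $v_j=v_{j+1}$ for $j<r$, and $v_r<v_1$. Spoiler wins by walking around the cycle, since the value increases in every lap. Duplicator answers $\lceil d/2\rceil$ when there is no other pebble. Otherwise she gives a consistent answer within distance $1$ of the other pebble's value. She survives $\lceil d/2\rceil$ rounds.

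Let $k\ge3$. The counter network has domain size at most $2^{\omega+1}\kappa m$. Choose the largest odd $m$ for which this is at most $d$. If $m\ge3$, Lemmas 4 and 11 give $\operatorname{depth}^k(G,d)\ge m^{k-1}$. For the finitely many smaller $d$ the depth is at least $1$. Hence there is an $\varepsilon_G>0$ with $\operatorname{depth}^k(G,d)\ge\varepsilon_G\,d^{k-1}$ for all $d$.

Up to isomorphism, only finitely many graphs are minor-minimal among the graphs of treewidth at least $k$. This follows from the graph minor theorem, and Lagergren [17] gives an explicit bound. Let $\varepsilon$ be the least of their constants. Every graph of treewidth at least $k$ has one of them as a minor, so Lemma 6 completes the proof. ∎

### 3.4 Proof of Theorem 2

We take a counter on $k+1$ variables whose digits have range about $nd$, and spread each digit over about $n$ variables with domain size $d$.

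**The graph.** Start with a clique on $C=\{x_1,\dots,x_\kappa,z_0,z_1\}$, and let $\Delta_c^0$ be its triangle $x_cz_0z_1$. For each $c\in[\kappa]$, add disjoint triangles $\Delta_c^1,\dots,\Delta_c^L$. Each consists of a copy of $x_c$, a copy of $z_0$ and a copy of $z_1$. Join each copy in $\Delta_c^j$ to the copy of the same variable in $\Delta_c^{j-1}$. We regard the vertices of the clique as copies of themselves.

This graph has $k+1+3\kappa L$ vertices and maximum degree $2k-1$. It has a tree decomposition with one bag $C$ and, for each $c$, a path of bags of size four that replace $\Delta_c^{j-1}$ by $\Delta_c^{j}$ one vertex at a time. So its treewidth is $k$. For $k=3$ it is planar, as the added triangles can be nested inside two faces of $K_4$.

**The network.** Let $p\ge2$ be even and $m:=Lp+1$. Let $N$ be the counter network on the clique $C$. Here $R=\{z_0,z_1\}$. We discard the values that violate (N3). Since all variables of $N$ are adjacent, a position on $k$ of them is coherent as soon as it violates no constraint.

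We split each value of $N$ into a *number* and a *control*, which together determine it.

- For $x_i$, the number is the digit. The control consists of the wire bits, and of two flags that tell whether the digit is $0$ and whether it is $m-1$.
- For $z_0$ and $z_1$ with mode $(c,a,s)$, the number is $a$. The control consists of the wire bits and $(c,\,a\bmod2,\,s)$. For the mode $*$ the number is $0$, and the control consists of the wire bits and $*$.

Each variable has at most $\gamma$ controls, where $\gamma$ depends only on $k$.

For $j\in[L]$ let $W_j:=\{(j-1)p,\dots,jp\}$. Each copy has a *view* of the value of its original. A copy in the clique sees only the control. A copy in $\Delta_c^j$ with $j\geq1$ sees the control, and also the number if it lies in $W_j$. In that case the view is *exact*, and it determines the value. Otherwise the copy sees, besides the control, only whether the number is below or above $W_j$.

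In the new network $N'$, the values of a copy are its possible views. An edge between two copies of one variable allows two views if they arise from a common value. An edge between copies of different variables allows two views if they arise from a pair of values allowed in $N$. The domain size is at most $\gamma(p+3)$.

**Lemma 12.** *Spoiler wins the $k$-pebble game on $N'$, but Duplicator can survive $m^\kappa-1$ rounds.*

*Proof.* Duplicator simulates her strategy on $N$, with pebbles on the originals of the pebbled copies. She answers with the appropriate views. This violates no constraint of $N'$ as long as she survives on $N$. Now apply Lemma 11.

For Spoiler we begin with an observation. Walking a pebble through copies of one variable preserves the control. Suppose that two pebbled copies of different variables have controls that are not allowed on the corresponding edge of the clique. Then he wins by walking both pebbles to the clique. We may therefore assume:

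> (†) The controls of any two pebbled copies of different variables arise from a pair of values allowed in $N$.

Spoiler first obtains an exact pebble for each $x_i$ in turn. He starts in $\Delta_i^1$, where no number is below the window. He walks to the next triangle as long as the answer is "above". Since consecutive windows overlap, the next answer is never "below". In $\Delta_i^L$ no number is above the window, so the walk ends with an exact view.

Now suppose that he has exact pebbles for $x_1,\dots,x_\kappa$ and one spare pebble. Let $q$ be their digits and let $b:=\sum_i f(x_iz_0)\bmod 2$. We show how he plays the next three moves of his strategy on $N$: pebble $z_0$, move the pebble from $x_c$ to $z_1$, and move the pebble from $z_0$ to $x_c$.

Consider any copy of $z_0$ that he might pebble next. By (†) and (N3), its control shows the colour $b$. If it shows the mode $*$, then (†) and the flags give $(q,b)=(\bot,1)$. If it shows another mode, with active index $c'$, then they give $q_i=e_b$ for $i<c'$ and $q_{c'}\ne e_b$. So for $(q,b)=(\top,0)$ Spoiler wins by pebbling $z_0$. In all other cases the control shows the active index $c$ of the unique mode $\mu$ given by (P1), and it shows $*$ exactly if $\mu=*$.

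Let $a$ be the number of $\mu$, and choose $j$ with $\{a,a+1\}\subseteq W_j$. The digit $q_c$ lies both in $W_j$ and in the window of its current pebble. These windows are therefore equal or consecutive. So Spoiler can walk this pebble to $\Delta_c^j$ without changing the value it represents. He then makes the three moves inside $\Delta_c^j$.

1. He pebbles the copy of $z_0$. The answer is the view of a value that is compatible with the exact value of $x_c$. Its mode has colour $b$ and active index $c$, and it admits $q_c$. By the previous paragraph this mode is $\mu$. Hence the view is exact.
2. He moves the pebble from the copy of $x_c$ to the copy of $z_1$. By (N1) the answer is the view of a value with mode $\mu$, so it is exact.
3. He moves the pebble from the copy of $z_0$ to the copy of $x_c$. By (N2) the answer is the view of a value with digit $a$ or $a+1$, so it is exact.

After each move the pebbles represent a position of $N$, and this position violates no constraint. For pairs within $\Delta_c^j$ this follows from exactness. Every other pair involves some $x_i$ with $i\neq c$. Given the active index $c$, the constraint on such a pair depends only on the controls, so (†) applies.

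Spoiler frees the pebble on the copy of $z_1$ and repeats. As long as Duplicator survives, he thus produces a play of the strategy from Lemma 11 in which all positions are coherent. Every such play is finite, so he wins. ∎

*Proof of Theorem 2.* Let $L:=\lfloor (n-k-1)/(3\kappa)\rfloor$, and add isolated vertices to obtain exactly $n$ vertices. Let $p$ be the largest even number with $\gamma(p+3)\le d$. For large $n$ and $d$ we have $L=\Omega(n)$ and $p=\Omega(d)$, with constants depending only on $k$. By Lemmas 4 and 12, the depth is at least $(Lp+1)^{k-1}$. ∎

### 3.5 Proof of Theorem 3

If $\operatorname{tw}(G)<k$, then by Lemma 5 a network passes the test exactly if it has a solution. For fixed $G$ this is expressed by a fixed first-order sentence about the constraint tables, so the problem is in $\mathrm{AC}^0$.

Let $\operatorname{tw}(G)\ge k$. The problem is in PTIME. For hardness we reduce from the value problem for monotone circuits of fan-in two [9], using the network of Section 3.2 with a different program.

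Let $o$ be the output gate. For every gate $g$, including the inputs, introduce two digits $g^?$ and $g^!$. We define a family of coloured sets of digits. The sets of colour $1$ are the pairs $\{g^?,g^!\}$. The sets of colour $0$ are:

- the set $\{o^?\}$;
- the set $\{g^!\}$, for each true input $g$;
- the set $\{g^!,g_1^?,g_2^?\}$, for each gate $g=g_1\wedge g_2$;
- the sets $\{g^!,g_1^?\}$ and $\{g^!,g_2^?\}$, for each gate $g=g_1\vee g_2$.

A subfamily is *closed* if every digit that occurs in it occurs in members of both colours.

**Lemma 13.** *There is a nonempty closed subfamily if and only if $o$ is true.*

*Proof.* Suppose that $o$ is true. Starting from $o$, select both predecessors of every selected AND gate and one true predecessor of every selected OR gate. Take $\{o^?\}$. For each selected gate $g$, also take its set of colour $1$ and the set of colour $0$ that contains $g^!$ and matches the selection. This subfamily is closed.

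Conversely, take a nonempty closed subfamily, and let $X\neq\emptyset$ consist of the gates whose sets of colour $1$ belong to it. For $g\in X$, the digit $g^!$ lies in a member of colour $0$, and the other digits of that member belong to gates in $X$. By induction along a topological order, all gates in $X$ are true.

Let $g$ be the last gate of $X$ in this order. The digit $g^?$ lies in a member of colour $0$. This member is $\{o^?\}$, because any other would put a later gate into $X$. Hence $g=o$, and $o$ is true. ∎

*Proof of Theorem 3.* It remains to define the program and analyse the game. For each set $E$ of colour $b$ and each surjection $\varphi\colon\{0,1\}^2\to E$, there is a mode $(E,b,\varphi)$ of colour $b$. It admits only the digit $\varphi(u_0,u_1)$ at $x_1$, and it admits all digits at the other $x_i$. Since $G$ is fixed, the network is computable in logarithmic space. We show that Duplicator wins exactly if there is a nonempty closed subfamily.

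Suppose that there is one. Duplicator uses only modes whose sets belong to it. She starts with all bits $0$, the hole $z_1$, such a mode of colour $0$, and admitted digits. At any time, the digit $q_1$ lies in the set of the current mode. Hence it also lies in a member $E'$ of the other colour. As $|E'|\le3$, some surjection onto $E'$ maps $(f(x_1z_0),f(x_1z_1))$ to $q_1$. So Lemma 9 applies in every round, and she never loses.

Suppose that there is none. Then every nonempty subfamily has a member with a digit that lies in no member of the other colour. Removing such members one at a time orders the coloured sets. In this order each set $E$ has a digit $a_E$ such that all sets of the other colour containing $a_E$ come before $E$.

Spoiler pebbles $C\setminus\{z_0\}$. Let $(E,b,\varphi)$ be the mode. By Lemma 8, he has two ways to return the hole to $z_0$ without changing the mode:

- Steering along $z_0,x_1,x_2,z_0$ flips $f(x_1z_0)$ and preserves $f(x_1z_1)$.
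- Steering along $z_0,x_1,z_1,x_2,z_0$ flips both.

Combining these, he can reach any value of the pair $(f(x_1z_0),f(x_1z_1))$. Since $\varphi$ is onto, he can force $q_1=a_E$.

He then steers along $z_0,z_1,x_2,z_0$. The first move forces a mode of the other colour whose set contains $a_E$, and the other two moves keep this mode. The hole is back at $z_0$, and the set of the mode comes before $E$. This cannot go on forever, so Spoiler wins.

By Lemma 13, the network passes the test exactly if the circuit evaluates to true. ∎

## 4 Conclusion

On a fixed constraint graph, $k$-consistency either refutes all unsatisfiable binary networks in bounded depth or has worst-case depth $\Theta(d^{k-1})$. For $k\ge3$, the first case is in $\mathrm{AC}^0$ and the second is PTIME-complete. Graphs of treewidth $k$ and bounded degree already attain the general worst case $\Theta(n^{k-1}d^{k-1})$. We have made no attempt to optimize the constants.

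Two questions remain. First, Theorem 2 determines the dependence on $n$ for the class of all graphs of treewidth $k$, but not for each individual graph. Which graph parameter governs it?

Second, in our networks every constraint has its own relation. In the homomorphism formulation, this corresponds to a left-hand structure in which every element has its own colour. Without colours the threshold is different. The uncoloured clique $K_{k+1}$ has treewidth $k$, yet against any simple graph Spoiler either wins within $k$ rounds or does not win at all, depending on whether that graph contains $K_k$. Is the depth for every fixed left-hand structure either bounded or of order $d^{k-1}$?

## A Appendix

### A.1 Proof of Lemma 5

Fix a rooted tree decomposition with bags of size at most $k$. For a node $t$, let $N_t$ be the subnetwork induced by the bags at and below $t$. Spoiler descends the tree with the following invariant. On arrival at $t$, the pebbled variables are those shared by the bags of $t$ and its parent, and the position does not extend to a solution of $N_t$. At the root there are no pebbles, and the invariant holds because the network is unsatisfiable.

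At $t$ he pebbles the rest of the bag. Suppose that no constraint is violated. Then for some child $t'$, the restriction of the position to the bag of $t'$ does not extend to a solution of $N_{t'}$. Otherwise the extensions for all children would combine with the position to a solution of $N_t$. He removes the pebbles outside the bag of $t'$ and continues there.

At a leaf there is no child, so he wins there at the latest. The bags that contain a given variable form a subtree, so no variable is pebbled twice. Hence he needs at most $n$ rounds. ∎

### A.2 Proof of Lemma 6

Choose disjoint connected sets $B_v\subseteq V(G)$ for $v\in V(H)$ such that $B_u$ and $B_v$ are joined by an edge whenever $uv\in E(H)$. Let $N$ be a network on $H$ that is refuted by $k$-consistency. Define a network $N'$ on $G$ with the same domain as follows. The variables in $B_v$ inherit the unary constraint of $v$, and the edges inside $B_v$ carry equality constraints. For $uv\in E(H)$, the edges between $B_u$ and $B_v$ carry the constraint of $uv$. All other constraints are trivial.

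Spoiler wins on $N'$ by playing his strategy for $N$ on one representative of each $B_v$. If he reaches values that violate a unary constraint of $N$, he has won. If they violate the constraint of an edge $uv$, he removes all other pebbles. Using a third pebble, he walks the two remaining pebbles inside $B_u$ and $B_v$ to the ends of an edge between these sets. Duplicator must violate an equality or the constraint on that edge.

Conversely, Duplicator can simulate a play on $N$ in which $v$ is pebbled exactly when $B_v$ contains a pebble. She gives all pebbled variables in $B_v$ the value of $v$, and answers arbitrarily outside the sets $B_v$. Each round on $N'$ costs at most one round on $N$. So she survives on $N'$ at least as long as on $N$, and Lemma 4 gives $\operatorname{depth}^k(N')\ge\operatorname{depth}^k(N)$. ∎
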